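# Exactly how high is 'high'? A sharp phase transition for persistent homology under high-dimensional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sansford, Whiteley and Rubin-Delanchy showed that, under a random function model, $p\gg\log n$ features suffice for the persistence diagram of $n$ samples to reflect latent topology. We study the critical regime $\log n/p\to\alpha$ with Gaussian noise, and find a sharp transition for every $\alpha\in(0,1]$. Below an explicit scale $t_-$, the Vietoris–Rips complex has exponentially many components. Between $t_-$ and a second scale $t_+$, which depends on the latent set only through its reach, it has exactly the latent homology up to a given degree. Above both scales, a latent sphere leaves no homology in those degrees. This determines the critical signal-to-noise ratio as a function of $p/\log n$. The result applies when every data point is much farther from the latent set than its reach. It also shows that collecting more data can destroy a topological signal.

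## 1 Introduction

**Topology from noisy point-clouds.** Topological data analysis (TDA) joins data vectors $\mathbf Y_1,\dots,\mathbf Y_n\in\mathbb R^p$ that lie within distance $t$ of each other, fills in the cliques, and tracks the homology of the resulting Rips complex as $t$ varies. The hope is to find a range of scales at which this is the homology of a latent set $\mathcal M$.

Sansford et al. [17] asked how large $p$ must be for this to work. They proved that normalised dot-products concentrate uniformly at rate $\sqrt{\log n/p_{\rm int}}$, where $p_{\rm int}\le p$ is an effective number of features. They then applied the stability theorem for persistence diagrams.

**The gap between sufficient and necessary.** That argument cannot say when TDA fails. If $p$ is proportional to $\log n$, the largest errors in pairwise distances do not vanish. Stability then only bounds the displacement of the diagram, and does not determine the homology at any single scale. Geometric reconstruction theorems [4, 15] do determine it, but they need the noise vectors to be shorter than the reach of $\mathcal M$. In high dimensions the noise vectors are often much longer.

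**Contributions.**

- In section 2 we prove an inequality for barycentres of cliques, valid for every latent set. It identifies the noise floor $t_-$.
- In section 3 we determine which finite configurations occur in the data when $p\asymp\log n$.
- In section 4 we prove the main result, theorem 2. The Rips complex has the latent homology on a window $(t_-,t_+)$, and neither end-point can be improved.
- In section 5 we locate the resulting phase boundary. For reach $\tau$ much smaller than the noise level $\sigma$, it lies between $p=1.09(\sigma/\tau)^4\log n$ and $p=4.4(\sigma/\tau)^4\log n$.

The appendices discuss related work and contain all proofs.

**Notation and conventions.** We write $\Lambda(u)=u-1-\log u$ and $u_+=\max(u,0)$. "With high probability" (w.h.p.) means with probability tending to one. The *reach* of a compact set is the supremum of those $\tau$ for which every point at distance less than $\tau$ from the set has a unique nearest point in it. The nearest-point map $\pi$ is continuous there [7]. Homology has arbitrary coefficients, taken in a field when we speak of diagrams.

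## 2 An inequality for barycentres of cliques

Fix $\alpha>0$ and a nonempty compact set $\mathcal M\subset\mathbb R^r\subset\mathbb R^p$. Write points of $\mathbb R^p$ as $y=(x,v)$ with $x\in\mathbb R^r$, and let $d(y)$ be the distance from $y$ to $\mathcal M$. The *cost* of a finite family $(y_i)_{i\in A}$ is
$$
C(A)=\sum_{i\in A}\big(d(x_i)^2+\|v_i\|^2-1\big)-\log\det G_A,\qquad G_A=(v_i\cdot v_l)_{i,l\in A}. \tag{1}
$$
In section 3, a configuration of cost $C$ will have probability about $e^{-pC/2}$. A sample of size $e^{\alpha p}$ can therefore afford a cost of $2\alpha$ per point.

**The noise floor.** Let $\rho>1$ solve $\Lambda(\rho)=2\alpha$, and put
$$
\Gamma(b,\rho)=2b+\log b-\frac{b(1+b)}{\rho}-2\log\rho .
$$
As $b$ runs over $[1,\rho]$, this increases strictly from $-2\Lambda(1/\rho)$ to $\Lambda(\rho)$. Let $b\in(1,\rho)$ be its zero, and define
$$
t_-=t_-(\alpha)=\sqrt{b(1+b)/\rho},\qquad t_*=t_-(\min\{\alpha,1\}). \tag{2}
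$$
The function $t_-$ is continuous and tends to $\sqrt2$ as $\alpha\to0$. Numerically, $t_-(1)\approx1.04$.

For $q>0$ and $s>1$ define
$$
L(s)=\frac{s\log s}{s-1},\qquad F_q(s)=\frac{2\alpha s}{s-1}+qs-L(s),\qquad D(q)=\min_{s>1}F_q(s).
$$
The function $F_q$ is strictly convex and diverges at both ends of its domain. We denote its minimiser by $1/\gamma(q)$.

**Theorem 1.** *Let $t>t_*$, and let $y_1,\dots,y_j$ have diameter at most $t$ and cost at most $2\alpha j$. For a probability vector $\lambda$, put*
$$
c=\sum_i\lambda_iy_i,\qquad q=t^2-\sum_i\lambda_i\|y_i-c\|^2 .
$$
*Then $d(c)^2<D(q)$. Moreover $\gamma=\gamma(q)$ and $D=D(q)$ satisfy*
$$
2\gamma<t^2,\qquad \gamma+\gamma^2D=q,\qquad (1-\gamma)^2D+\Lambda(\gamma)=2\alpha. \tag{3}
$$

The ball with centre $c$ and squared radius $q$ consists of the points whose $\lambda$-average squared distance to the clique is at most $t^2$. The inequality $d(c)^2<D(q)$ will mean that this ball contains many data points. The inequality $2\gamma<t^2$ will mean that typical pairs of them are adjacent. Neither depends on the size of the clique or the shape of $\mathcal M$.

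## 3 Configurations in the random function model

**Model definition.** Following [17, 18], let
$$
\mathbf Y_i=\mathbf Y^{\rm nf}(z_i)+\sigma\mathbf E_i ,
$$
where the latent points $z_i$, the random function $\mathbf Y^{\rm nf}$ and the noise are independent.

**A1.** *The $z_i$ are i.i.d. from a fixed distribution with full support on a compact metric space $\mathcal Z$.*

**A2.** *$\mathbf Y^{\rm nf}(z)=\mathbf W\phi(z)$, where $\phi:\mathcal Z\to\mathbb R^r$ is fixed and continuous, and $p^{-1}\mathbf W^\top\mathbf W\to\mathbf I_r$ in probability.*

**A3.** *The $\mathbf E_i$ are i.i.d. $\mathcal N(0,\mathbf I_p)$, and $n,p\to\infty$ with $\log n/p\to\alpha\in(0,\infty)$.*

By the law of large numbers, A2 holds when the coordinates of $\mathbf Y^{\rm nf}$ are i.i.d. random functions with a continuous kernel of finite correlation rank $r$. This includes the toy example of [17], whose feature map is our $p^{1/2}\phi$. Put $\mathcal M=\phi(\mathcal Z)$, which is homeomorphic to $\mathcal Z$ if $\phi$ is injective.

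We measure lengths in units of $\sigma$, so that $\sigma=1$, and put $y_i=p^{-1/2}\mathbf Y_i$. Using the polar decomposition of $\mathbf W$, we rotate the data so that $p^{-1/2}\mathbf Y^{\rm nf}(z)$ lies in $\mathbb R^r$ and converges uniformly to $\phi(z)$.

**Proposition 1.** *Assume A1–A3 and fix $N$ and $\epsilon>0$. The following hold w.h.p.*

*(a) Every $A\subset\{1,\dots,n\}$ with $|A|\le N$ has $C(A)\le2(\alpha+\epsilon)|A|$.*

*(b) Let $V$ be any subspace spanned by $\mathbb R^r$ and at most $N$ data points, with orthogonal projection $P_V$. For every $a\in V$ and $\gamma>0$ with $d(a)^2+\Lambda(\gamma)\le2\alpha-\epsilon$, some data point $y$ satisfies*
$$
\|P_Vy-a\|\le\epsilon,\qquad \big|\|y-P_Vy\|^2-\gamma\big|\le\epsilon .
$$

*(c) Given a fixed configuration of $j$ points with $C(A)<2\alpha|A|$ for all nonempty subsets $A$, some $j$ data points match its vectors $x_i$ and its Gram matrix $G$ to within $\epsilon$.*

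## 4 A sharp transition for persistence diagrams

Let $\mathrm{VR}_t$ be the complex whose simplices are the subsets of $\{y_1,\dots,y_n\}$ of diameter at most $t$.

**The scale at which a hole is filled.** For $\tau>0$ and $k\ge1$, let $t_+=t_+(\alpha,\tau,k)$ be the least diameter of a nonempty family of at most $k+2$ points $(x_i,v_i)\in\mathbb R^{k+1}\times\mathbb R^{k+2}$ such that $0$ is in the convex hull of the $x_i$ and, for every nonempty subset $A$,
$$
\sum_{i\in A}\big((\tau-\|x_i\|)_+^2+\|v_i\|^2-1\big)-\log\det G_A\le2\alpha|A| . \tag{4}
$$
This is a finite-dimensional minimisation, and the minimum is attained by compactness. It describes the smallest affordable simplex that covers the centre of a hole of radius $\tau$.

**Theorem 2.** *Assume A1–A3, let $\mathcal M$ have reach at least $\tau$, and fix $k\ge1$ and $\epsilon>0$. There is $c_0>0$ such that the following hold w.h.p.*

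*(i) For all $t\le t_--\epsilon$, the complex $\mathrm{VR}_t$ has at least $e^{c_0p}$ isolated vertices.*

*(ii) For all $t\in[t_*+\epsilon,\,t_+-\epsilon]$ and all $j\le k$,*
$$
H_j(\mathrm{VR}_t)\cong H_j(\mathcal M),
$$
*and the inclusions between these complexes induce isomorphisms on $H_j$.*

*(iii) If $\mathcal M$ is a round sphere of radius $\tau$ in $\mathbb R^{k+1}$, then $\mathrm{VR}_t$ is $k$-connected for all $t\ge\max\{t_*,t_+\}+\epsilon$.*

*For $\alpha\le1$ we have $t_*=t_-$, so both end-points of the window in (ii) are sharp.*

**Interpretation.** Let $\alpha\le1$. In each degree $j\le k$, exactly $\dim H_j(\mathcal M)$ bars span the window in (ii), and no other bar meets it. For a sphere with $t_+>t_-$, theorem 2 gives the limit of everything that the diagrams in degrees $1,\dots,k$ show above the noise floor. There is one bar, and its death time converges in probability to $t_+$.

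**Pure noise.** When $\mathcal M$ is a point and $\alpha\le1$, the proof shows that $\mathrm{VR}_t$ is $k$-connected w.h.p. for every fixed $k$ and $t>t_-$. Thus the higher homology of a Gaussian cloud has disappeared by the scale at which the cloud becomes connected. In Erdős–Rényi clique complexes, by contrast, higher homology appears long after connectivity [9].

## 5 Locating the phase boundary

Define the critical signal-to-noise ratio
$$
\tau_k(\alpha)=\sup\{\tau:\ t_+(\alpha,\tau,k)\le t_-(\alpha)\}.
$$

**Theorem 3.** *Assume A1–A3 with $\alpha\le1$, and fix $k\ge1$.*

*(i) If the reach of $\mathcal M$ exceeds $\tau_k(\alpha)$, there is a fixed interval of scales on which, w.h.p., $\mathrm{VR}_t$ has the homology of $\mathcal M$ in all degrees up to $k$.*

*(ii) Let $\mathcal M\subset\mathbb R^{k+1}$ be a round sphere of radius less than $\tau_k(\alpha)$, and fix $\epsilon>0$. Then w.h.p. this agreement fails at every scale $t$ with $|t-t_-|\ge\epsilon$. In particular, the longest interval on which it holds has length tending to zero in probability.*

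**Proposition 2.** *Let $\gamma_2<1$ solve $\Lambda(\gamma_2)=4\alpha$, and put $u=t_-^2/2-\gamma_2$. For every $k$,*
$$
\max\{\sqrt{2\alpha},\sqrt{u/2}\}\le\tau_k(\alpha)\le\sqrt{2\alpha}+\sqrt u .
$$
*As $\alpha\to0$, we have $t_-^2=2-2(\sqrt3-1)\sqrt\alpha+o(\sqrt\alpha)$ and $u\sim(1+2\sqrt2-\sqrt3)\sqrt\alpha$.*

**How many features are needed?** Restore $\sigma$, and let $\alpha$ be sufficiently small. Recovery holds for every latent set of reach $\tau$ if $1/\alpha>4.4(\sigma/\tau)^4$. It fails for the sphere if $1/\alpha<1.09(\sigma/\tau)^4$. So $p\gg\log n$ is not necessary, but a definite multiple of $\log n$ is.

**More data can hurt.** We have $\tau_k(\alpha)\to0$ as $\alpha\to0$, whereas $\tau_k(1)\ge\sqrt2$. A sphere of radius less than $\sqrt2\sigma$ is therefore recovered from $e^{\alpha p}$ samples for small $\alpha$, but not from $e^p$ samples. Random subsampling restores recovery.

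## 6 Limitations and outlook

We have not determined the exact boundary when $\alpha>1$. Theorem 2 still applies there, but it says nothing about scales between $t_-(\alpha)$ and $t_-(1)$.

The lower end-point $t_-$ is sharp for every latent set whose window is nonempty. The upper end-point is sharp over the class of sets with a given reach, and particular sets may keep their homology longer. We characterise $t_+$ variationally and have no closed form for it.

The proofs use isotropic Gaussian noise and finite correlation rank. Since the thresholds come from large deviations, we expect them to change with the noise distribution. They concern the Rips filtration of the raw data and, as subsampling shows, are not information-theoretic limits.

# Appendices

## A Related work

**Noise and dimension in TDA.** The model and the question come from [17, 18]. Hiraoka et al. [8] study diagrams with $n$ fixed and $p\to\infty$. Adler et al. [3] study the homology of noise with $p$ fixed and $n\to\infty$. Damrich et al. [6] document the failure of Euclidean persistence under high-dimensional noise and propose spectral remedies. Liu et al. [10] prove expansion for geometric complexes on spheres of logarithmic dimension. We know of no earlier sharp threshold for recovering latent homology when $p\asymp\log n$.

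**Reconstruction from reach.** The theorems in [4, 15] need a sample whose Hausdorff distance from $\mathcal M$ is a fraction of the reach. The method of [16] allows Gaussian noise of similarly small typical length, after removing outliers. In theorem 3 the typical noise length is one, and the reach may be arbitrarily small. For noise-free Rips complexes see [1, 11]. Projecting barycentres to $\mathcal M$ is a familiar device, used for example in [2].

**Tools.** Parts (a) and (c) of proposition 1 adapt the moment method for small subgraphs [14]. The passage from common neighbours to high connectivity follows [9, 12]. We combine it with Michael's selection theorem [13]. The new analytic ingredient is theorem 1.

## B Proofs and supporting results for section 2

We use the representation
$$
L(1+\theta)=1+\int_0^1\frac{\theta(1-u)}{1+\theta u}\,du, \tag{5}
$$
which shows that $L$ is concave. Define $K(s)=2\alpha s/(s-1)+L(s)$.

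**Lemma 1.** *Let $t=t_-(\alpha)$ and $s_*=\rho/b$.*

*(a) $F_{t^2}$ attains its minimum at $s_*$, and $K$ attains its minimum at $\rho$. Both minima equal $\rho$.*

*(b) If $\alpha\le1$, then $F_{t^2/2}(\rho)\le F_{t^2/2}(s_*)$.*

*Proof.* (a) We have
$$
\tfrac{s-1}{s}\big(F_{t^2}(s)-\rho\big)=2\alpha+(s-1)t^2-\log s-\rho(1-1/s). \tag{6}
$$
The right side is convex. At $s_*$ its derivative vanishes and its value is $\Gamma(b,\rho)=0$. Similarly, $\frac{s-1}{s}(K(s)-\rho)=\Lambda(\rho/s)$.

(b) By (a),
$$
F_{t^2/2}(\rho)=\rho+\rho t^2/2-2L(\rho),\qquad F_{t^2/2}(s_*)=\rho-s_*t^2/2 .
$$
Since $(\rho+s_*)t^2=(1+b)^2$, we must show that $(1+b)^2\le4L(\rho)$. After eliminating $\log\rho$ with $\Gamma(b,\rho)=0$, this becomes
$$
(b-1)^2+(b^2-1)/\rho\le2\log b .
$$
Because $\log b\ge2(b-1)/(b+1)$, it suffices to prove
$$
(1+b)^2\le\rho(5-b^2). \tag{7}
$$

The function $R(\beta)=(1+\beta)^2/(5-\beta^2)$ increases on $[1,1.81]$ from $1$ to more than $4.58$. As $\Lambda(4.58)>2$, we have $\rho=R(\beta)$ for some $\beta$ in this interval, and $\beta\le R(\beta)$. Inequality (7) follows if $b\le\beta$, that is, if
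$$
f(\beta):=\Gamma(\beta,R(\beta))=\beta^2+\beta-4+\frac4{1+\beta}+\log\beta-4\log(1+\beta)+2\log(5-\beta^2)
$$
is nonnegative.

Direct calculation gives $f(1)=f'(1)=0$, $f(1.81)>0.05$ and
$$
f'''(\beta)=\frac2{\beta^3}-\frac{24}{(1+\beta)^4}-\frac8{(1+\beta)^3}-\left[\frac4{(\sqrt5-\beta)^3}-\frac4{(\sqrt5+\beta)^3}\right].
$$
The bracket equals $2$ at $\beta=1$ and is increasing, so $f'''<0$. Hence $f'$ is concave and can change sign only from positive to negative. The minimum of $f$ on $[1,1.81]$ is therefore at an end-point, and equals zero. ∎

If $t_*<t<\sqrt2$, the intermediate value theorem gives
$$
t=t_-(\alpha')\quad\text{for some }\alpha'<\min\{\alpha,1\}. \tag{8}
$$

**Lemma 2.** *Let $t>t_*$. For every $s>1$ there is $s'\ge s$ with*
$$
F_{t^2/2}(s')\le F_{t^2/2}(s),\qquad K(s')<F_{t^2}(s).
$$

*Proof.* Note that
$$
F_{t^2}(s)-K(s)=s\left[t^2-\frac{2\log s}{s-1}\right]. \tag{9}
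$$
If $t^2\ge2$, we can take $s'=s$.

Otherwise take $\alpha'$ from (8). Raising $\alpha'$ to $\alpha$ adds the same strictly decreasing function to all three of $F_{t^2/2}$, $F_{t^2}$ and $K$. So it suffices to treat the case $t=t_-(\alpha)$ with $\alpha\le1$, allowing equality in the second inequality when $s'>s$.

Put $\theta=s-1$, $\theta_1=s_*-1$, $\theta_2=\rho-1$ and $Q=\theta_1\theta_2$. Note that $\theta_1<\theta_2$.

*Case $\theta\le\theta_1$.* Take $s'=\rho$. The function $F_{t^2/2}$ decreases on $(1,s_*]$, so both inequalities follow from lemma 1.

*Case $\theta_1<\theta\le\sqrt Q$.* Take $s'=1+\theta'$ with $\theta'=Q/\theta$. By (5),
$$
F_{t^2/2}(s')-F_{t^2/2}(s)=(\theta'-\theta)\left[\frac{t^2}2-\frac{2\alpha}Q-\int_0^1\frac{(1-u)\,du}{1+(\theta+\theta')u+Qu^2}\right].
$$
The bracket increases with $\theta+\theta'$, which is at most $\theta_1+\theta_2$. At that value it is nonpositive by lemma 1(b). This proves the first inequality.

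For the second, put $\omega=\theta/\theta_1+\theta_1/\theta-2>0$. Subtract from each of $K$ and $F_{t^2}$ its horizontal tangent at its minimum. The term $2\alpha s/(s-1)$ contributes $2\alpha\omega/\theta_2$ to $K(s')-\rho$ and $2\alpha\omega/\theta_1$ to $F_{t^2}(s)-\rho$. Since $L$ is concave,
$$
K(s')-\rho\le2\alpha\omega/\theta_2<2\alpha\omega/\theta_1\le F_{t^2}(s)-\rho .
$$

*Case $\theta>\sqrt Q$.* Take $s'=s$. The bracket in (9) is increasing in $s$, and it is positive at $\theta=\sqrt Q$ by the previous case. ∎

**Proof of theorem 1.** For each $i$,
$$
\|y_i-c\|^2+(t^2-q)=\sum_l\lambda_l\|y_i-y_l\|^2\le(1-\lambda_i)t^2 .
$$
Summing over $i$, first without weights and then with weights $\lambda_i$, gives
$$
\sum_i\|y_i-c\|^2\le jq-t^2,\qquad \|\lambda\|^2\le w\le1,\quad\text{where } w:=2q/t^2-1. \tag{10}
$$

*The relations (3).* Put $s=1/\gamma$ and $g(u)=\log u+D(1-1/u)$. By the definition of $D$, we have $g(u)-(u-1)q\le2\alpha$ for all $u>1$, with equality at $u=s$. This equality and the condition $g'(s)=q$ give the two identities in (3).

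The inequality $2\gamma<t^2$ is clear if $t^2\ge2$. Otherwise let $b',\rho'$ correspond to $\alpha'$ in (8). Since $q\le t^2$ and $\alpha>\alpha'$, lemma 1(a) gives $F_q'(\rho'/b')\le0$. Hence $2\gamma\le2b'/\rho'<t^2$. In either case $\gamma<t^2/2\le q$, so $D>0$.

*A lower bound for the cost.* Suppose that $d(c)^2\ge D$. Take $s'$ from lemma 2, and put
$$
\kappa=(s'-s)/w,\qquad s_i=s+\kappa\lambda_i .
$$
Let $m_i\in\mathcal M$ be nearest to $y_i$. Completing the square,
$$
\|y_i-m_i\|^2+(s_i-1)\|y_i-c\|^2=(1-1/s_i)\|c-m_i\|^2+s_i\|e_i\|^2,
$$
where $e_i=y_i-(1-1/s_i)c-m_i/s_i$.

The component of $e_i$ orthogonal to $\mathbb R^r$ is $v_i-(1-1/s_i)\sum_l\lambda_lv_l$. These components arise from the $v_i$ by a $j\times j$ matrix with determinant $\sum_i\lambda_i/s_i$. By $u-1\ge\log u$ and Hadamard's inequality,
$$
\sum_i\big(s_i\|e_i\|^2-1\big)\ge\sum_i\log s_i+\log\det G+2\log\sum_i\lambda_i/s_i .
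$$
Now use $\|c-m_i\|^2\ge D$, the bound (10) and $g(s)-(s-1)q=2\alpha$. The cost $C$ of the whole clique satisfies
$$
C-2\alpha j\ge\sum_i\big[g(s_i)-g(s)\big]+(s-1)t^2-\kappa(t^2-q)+2\log\sum_i\lambda_i/s_i . \tag{11}
$$

*Removing the weights.* Both $g'$ and $u\mapsto1/u$ are convex and decreasing. Jensen's inequality and $\|\lambda\|^2\le w$ give $\sum_i\lambda_i/s_i\ge1/s'$ and
$$
\sum_i\big[g(s_i)-g(s)\big]=\int_0^\kappa\sum_i\lambda_ig'(s+u\lambda_i)\,du\ge\int_0^\kappa g'(s+uw)\,du=\frac{g(s')-g(s)}w .
$$
Substitute these in (11), using $t^2-q=q-wt^2=(1-w)t^2/2$. We obtain
$$
\begin{aligned}
w(C-2\alpha j)&\ge g(s')-2\alpha-(s'-1)(1-w)t^2/2-2w\log s'\\
&=\frac{s'-1}{s'}\Big[D-(1-w)F_{t^2/2}(s')-wK(s')\Big].
\end{aligned}
$$
Finally, $D=F_q(s)=(1-w)F_{t^2/2}(s)+wF_{t^2}(s)$. So the last bracket is positive by lemma 2, which contradicts $C\le2\alpha j$. ∎

## C Proofs and supporting results for section 3

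Condition on $\mathbf W$. The rotated data differ from $\phi(z_i)+p^{-1/2}\mathbf E_i$ by a uniformly vanishing vector in $\mathbb R^r$. Proposition 1 and theorem 2(i) allow an arbitrarily small slack, so we may omit this difference in proving them.

For fixed $h$, the density of $\chi^2_{p-h}/p$ is
$$
e^{o(p)}u^{-h/2-1}e^{-p\Lambda(u)/2}, \tag{12}
$$
where the first factor does not depend on $u$.

**Proof of proposition 1.** (a) Fix $A$ with $|A|=j$. Apply Gram–Schmidt to the $v_i$, and use $d(x_i)\le\|x_i-\phi(z_i)\|$. This gives
$$
C(A)\le\frac1p\chi^2_{rj+j(j-1)/2}+\sum_{i=1}^j\Lambda\big(\chi^2_{p-r-i+1}/p\big),
$$
with independent terms. By (12), $\mathbb E\exp(\kappa pC(A)/2)\le e^{o(p)}$ for every $\kappa\in(0,1)$. Choose $\kappa$ with $\kappa(\alpha+\epsilon)>\alpha$. Markov's inequality and a union bound over at most $n^j$ sets finish the proof.

(b) Condition on the data points that span $V$. The permitted pairs $(a,\gamma)$ form a compact set, which has an $\epsilon/4$-net of bounded size. Fix a pair in the net.

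For any other data point $y$, the variables $P_Vy$ and $\|y-P_Vy\|^2$ are independent. By A1, its latent position is within $\epsilon/4$ of a nearest point to $a$ with probability bounded below. So $y$ meets both requirements, to accuracy $\epsilon/2$, with probability at least
$$
\exp\!\big(-\tfrac p2[d(a)^2+\Lambda(\gamma)]-o(p)\big).
$$
For large $p$, the probability that no data point does so is at most $\exp(-e^{\epsilon p/3})$. A union bound over the net and the $O(n^N)$ subspaces applies.

(c) By A1, the Wishart density and Stirling's formula, the variables $((x_i)_{i\in A},G_A)$ have joint density $\exp(-pC(A)/2+o(p))$. This holds uniformly on compact sets where $G_A$ is positive definite.

Let $C_0(A)$ denote the costs of the target configuration, and let $C_0$ be its total cost. Let $Z$ count the ordered $j$-tuples of data points in a small neighbourhood of the target, on which all costs vary by at most $\zeta$. Each tuple is counted with probability at least $\exp(-p(C_0+\zeta)/2-o(p))$.

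By rotation invariance, the conditional probability of completing a given sub-tuple $A$ depends only on $((x_i)_{i\in A},G_A)$. Taking a ratio of densities bounds it by $\exp(-p(C_0-C_0(A)-2\zeta)/2+o(p))$. Disjoint tuples are independent, so
$$
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{A\ne\emptyset}n^{-|A|}\exp\!\big(\tfrac p2[C_0(A)+3\zeta]+o(p)\big).
$$
For small $\zeta$ this tends to zero, and then $Z>0$ w.h.p. ∎

## D Proofs and supporting results for section 4

We use two facts from topology.

**Lemma 3** (cf. [9, 12]). *Suppose that in a nonempty finite graph any $2l+2$ or fewer vertices are all adjacent or equal to some one vertex. Then the clique complex is $l$-connected.*

*Proof.* The cases $l\le0$ are clear. For $l\ge1$, cover the complex by the closed stars of its vertices, which are contractible. For $2\le m\le l+2$, an intersection of $m$ stars is a nonempty clique complex satisfying the hypothesis with $2l+2-m$ in place of $2l+2$. By induction it is $(l-m+1)$-connected.

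Under this condition the complex and the nerve of the cover have the same homotopy groups up to degree $l$ [5, Theorem 6]. The nerve has a complete $(l+1)$-skeleton, so it is $l$-connected. ∎

**Selection theorem** (a special case of [13, Theorem 1.2]). *Let $P$ be a compact metric space of dimension at most $l+1$. Assign to each $u\in P$ a nonempty $l$-connected subcomplex $X_u$ of a finite complex $X$, so that $\{u:\Delta\subset X_u\}$ is open for every simplex $\Delta$. Then every continuous selection $g(u)\in X_u$ defined on a closed, possibly empty, subset of $P$ extends to a continuous selection on $P$.*

Michael's condition of equi-local connectivity holds here because there are only finitely many subcomplexes.

**Constants.** Put $t_1=t_*+\epsilon$. By proposition 1(a), we can fix $t_2>t_1$ that exceeds the diameter of the data w.h.p. For $t\ge t_2$ the complex is a full simplex. We also take $t_2\ge t_+$, and consider $t\in[t_1,t_2]$ from now on.

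Sublevel sets of the cost are compact in the variables $((x_i),G)$. So theorem 1 and proposition 1(a) give a constant $\delta>0$ such that, w.h.p.,
$$
d(c)^2\le D(q)-2\delta \tag{13}
$$
for all these $t$ and all points $\lambda$ of the $(k+1)$-skeleton of $\mathrm{VR}_t$. Here we identify points of the complex with their barycentric weights.

Let $\gamma_*$ be the value of $b/\rho$ at $\min\{\alpha,1\}$. Then $2\gamma_*<t_*^2$. Also $\Lambda(\gamma_*)<2\alpha$, because $1/\rho<b/\rho<1$ and $\Lambda(1/\rho)<\Lambda(\rho)$. By compactness we can fix $\eta>0$ such that
$$
\Lambda(\gamma_*)\le2\alpha-\eta,\qquad 2\gamma_*\le t_1^2-2\eta,
$$
and such that, for all $q\in[t^2/2,t^2]$ and $\gamma=\gamma(q)$,
$$
2\gamma\le t^2-2\eta,\qquad \eta<\delta\min\{\gamma^2,(1-\gamma)^2\}. \tag{14}
$$

**Highly connected neighbourhoods.** Call a pair $(a,\gamma)$ *admissible* if

- $a$ lies in the span of $\mathbb R^r$ and at most $k+2$ data points;
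- $d(a)^2+\Lambda(\gamma)\le2\alpha-\eta$;
- $2\gamma\le t^2-2\eta$.

Let $X(a,\gamma)$ be the subcomplex of $\mathrm{VR}_t$ induced on the data points $y$ with
$$
\|y-a\|^2+\gamma<t^2-\eta .
$$
Put $l=r+k+1$. We claim that, w.h.p., $X(a,\gamma)$ is $l$-connected for every admissible pair.

Take at most $2l+2$ of its vertices. Let $V$ be spanned by them, by $\mathbb R^r$, and by the data points needed to span $a$. Apply proposition 1(b) with an accuracy $\epsilon'$ much smaller than $\eta$ and $\tau$. It gives a data point $y^*$ such that, for each chosen vertex $y$,
$$
\|y^*-y\|^2=\|a-y\|^2+\gamma+O(\epsilon')<t^2 .
$$
Moreover $\|y^*-a\|^2+\gamma=2\gamma+O(\epsilon')<t^2-\eta$, so $y^*$ is itself a vertex of $X(a,\gamma)$. Lemma 3 proves the claim.

For $m\in\mathcal M$, the same argument applies to the subcomplex of $X(m,\gamma_*)$ induced on the points with $\|x-m\|<\tau$. The selection theorem at scale $t_1$ therefore gives a continuous map $\iota:\mathcal M\to\mathrm{VR}_{t_1}$ such that
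$$
\iota(m)\in X(m,\gamma_*),\qquad \|x_i-m\|<\tau\ \text{ for every vertex } y_i \text{ in the support of }\iota(m). \tag{15}
$$
These properties persist for $t\ge t_1$. The rest of the argument takes place on the events above.

**Lemma 4.** *Let $P$ be a compact metric space of dimension at most $l$. Let $\lambda$ map $P$ continuously into the $(k+1)$-skeleton of $\mathrm{VR}_t$, with barycentre $c(u)$. Let $m:P\to\mathcal M$ be continuous, with*
$$
\|c(u)-m(u)\|^2\le d(c(u))^2+\delta\quad\text{for all }u .
$$
*Then $\lambda$ is homotopic in $\mathrm{VR}_t$ to $\iota\circ m$.*

*Proof.* We suppress $u$. Put $\gamma=\gamma(q)$ and $a=c+\gamma(m-c)$, both of which are continuous on $P$. By (3), (13) and (14),
$$
\|a-m\|^2+\Lambda(\gamma)\le(1-\gamma)^2(D-\delta)+\Lambda(\gamma)<2\alpha-\eta,
$$
$$
\sum_i\lambda_i\|y_i-a\|^2+\gamma\le t^2-q+\gamma^2(D-\delta)+\gamma<t^2-\eta .
$$
The second inequality lets us define continuous probability weights
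$$
\lambda_i'\propto\lambda_i\big(t^2-\eta-\gamma-\|y_i-a\|^2\big)_+ .
$$
The point $\lambda'$ lies in the same closed simplex as $\lambda$, so these two maps are homotopic. Also $\lambda'\in X(a,\gamma)$.

Now move linearly from $(a,\gamma)$ to $(m,\gamma_*)$. Every pair on the way is admissible, by the first inequality and the convexity of $\|a-m\|^2+\Lambda(\gamma)$. We obtain $l$-connected subcomplexes indexed by $P\times[0,1]$, whose vertices are specified by strict inequalities. The maps $\lambda'$ and $\iota\circ m$ are selections at the two ends. The selection theorem extends them to a homotopy. ∎

**Proof of theorem 2.** (i) Put $t=t_--\epsilon$, which we may assume is nonnegative, and $s=\rho/b$. For fixed $y$ and an independent data point $y'$, the Gaussian Laplace transform and Markov's inequality give
$$
\mathbb P(\|y'-y\|\le t)\le\exp\!\big(-\tfrac p2\big[\log s+(1-1/s)d(y)^2-(s-1)t^2\big]\big).
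$$
By (6), the bracket would equal $2\alpha$ if $t=t_-$ and $d(y)^2=\rho$. So there is $\rho'\in(1,\rho)$ such that it exceeds $2\alpha$ by a fixed amount whenever $\|v\|^2\ge\rho'$.

Each data point with $\|v\|^2\ge\rho'$ is thus isolated with conditional probability $1-o(1)$. Their number is binomial, with an exponentially large mean by (12). By Chebyshev's and Markov's inequalities, exponentially many of them are isolated w.h.p. They remain isolated at smaller scales.

(ii) Write $\bar x=\sum_i\lambda_ix_i$. We first show that $d(\bar x)<\tau$ on the $(k+1)$-skeleton of $\mathrm{VR}_{t_+-\epsilon}$, w.h.p. By proposition 1(a) and compactness, it suffices to consider configurations with $C(A)\le2\alpha|A|$ for all $A$.

If $d(\bar x)\ge\tau$, then $d(x_i)\ge(\tau-\|x_i-\bar x\|)_+$. The vectors $x_i-\bar x$ span at most $k+1$ dimensions and have $0$ in their convex hull. The points $(x_i-\bar x,v_i)$ therefore satisfy (4), and their diameter is at least $t_+$. This proves the assertion.

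Let $X'$ be the subcomplex of $\mathrm{VR}_t$ formed by the simplices on which $d(\bar x)<\tau$ throughout. It contains the $(k+1)$-skeleton, so its inclusion in $\mathrm{VR}_t$ induces isomorphisms on $H_j$ for $j\le k$. The map $f(\lambda)=\pi(\bar x)$ is continuous on $X'$.

By (15), $\iota$ maps into $X'$. Projecting the segment from $m$ to $\bar x(\iota(m))$ by $\pi$ gives a homotopy from the identity of $\mathcal M$ to $f\circ\iota$. Hence $\iota_*:H_j(\mathcal M)\to H_j(\mathrm{VR}_t)$ is injective for $j\le k$.

The point $f(\lambda)$ is the nearest point of $\mathcal M$ to $c$. By lemma 4, the inclusion of the $k$-skeleton in $\mathrm{VR}_t$ is homotopic to $\iota\circ f$. Hence $\iota_*$ is also surjective for $j\le k$. The same map $\iota$ serves for every $t$ in the window, so the inclusions induce isomorphisms.

(iii) Centre the sphere at $0$. Almost surely, any $k+1$ of the $x_i\in\mathbb R^{k+1}$ are linearly independent. So $f(\lambda)=\tau\bar x/\|\bar x\|$ is continuous on the $k$-skeleton at every scale. By lemma 4, the inclusion of this skeleton is homotopic to $\iota\circ f$. It suffices to show that $\iota$ is null-homotopic.

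Take a configuration attaining $t_+$, and project its $x_i$ onto the closed ball of radius $\tau$. This increases no distance and keeps $0$ in the convex hull. It also makes the left side of (4) equal to $C(A)$.

Move each $x_i$ a small fraction $\zeta$ of the way to a nearest point of the sphere, and replace $G$ by $(1-\zeta)G+\zeta\mathbf I$. By convexity, each cost falls to at most $1-\zeta$ times its previous value. Proposition 1(c) now applies.

For small $\zeta$ we obtain, w.h.p., a simplex of $\mathrm{VR}_{t_++\epsilon}$ with at most $k+2$ vertices and a point $\lambda$ in it with $\|\bar x\|\le\delta/(4\tau)$. For every $m\in\mathcal M$,
$$
\|c-m\|^2-d(c)^2\le4\tau\|\bar x\|\le\delta .
$$
Apply lemma 4 with $P=\mathcal M$, the constant map $\lambda$, and the identity map $m$. It shows that $\iota$ is homotopic to a constant. ∎

## E Proofs and supporting results for section 5

**Proof of theorem 3.** If $\tau>\tau_k(\alpha)$, then $t_+>t_-$, and theorem 2(ii) gives (i).

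If $\tau<\tau_k(\alpha)$, choose $\tau'>\tau$ with $t_+(\alpha,\tau',k)\le t_-$, and write $\tau^2=(1-\zeta)\tau'^2$. In a minimising configuration for $\tau'$, replace $x_i$ by $\sqrt{1-\zeta}\,x_i$ and $G$ by $(1-\zeta)G+\zeta\gamma_*\mathbf I$. By convexity and $\Lambda(\gamma_*)<2\alpha$, the result satisfies (4) for $\tau$.

Its squared diameter is at most $(1-\zeta)t_-^2+2\zeta\gamma_*<t_-^2$. Thus $t_+<t_-$, and parts (i) and (iii) of theorem 2 give (ii). ∎

**Proof of proposition 2.** We have $u>0$, since $t_-^2/2>b/\rho>\gamma_2$.

*Lower bounds.* A single point with $x=0$ and $\|v\|=1$ satisfies (4) when $\tau^2\le2\alpha$.

Next take two antipodal points $x_1,x_2$ of norm $\tau$. Let $G$ have eigenvalue $1$ on $(1,1)$ and eigenvalue $\gamma_2$ on $(1,-1)$. The pair costs $4\alpha$, and each point costs $\Lambda((1+\gamma_2)/2)\le2\alpha$. The squared diameter is $4\tau^2+2\gamma_2$, which is at most $t_-^2$ when $\tau^2\le u/2$.

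*Upper bound.* Consider a configuration satisfying (4) with diameter at most $t_-$. The one-point constraints give $\|x_i\|\ge\tau-\sqrt{2\alpha}$.

Hadamard's inequality for the vectors $(v_i\pm v_l)/\sqrt2$ shows that each pair costs at least $\Lambda(\|v_i-v_l\|^2/2)$. Hence $\|v_i-v_l\|^2\ge2\gamma_2$, and so $\|x_i-x_l\|^2\le2u$. If $\sum_i\lambda_ix_i=0$, then
$$
(\tau-\sqrt{2\alpha})_+^2\le\sum_i\lambda_i\|x_i\|^2=\tfrac12\sum_{i,l}\lambda_i\lambda_l\|x_i-x_l\|^2\le u .
$$

*Expansions.* As $\alpha\to0$, we have $\rho-1\sim2\sqrt\alpha$ and $1-\gamma_2\sim\sqrt{8\alpha}$. Taylor expansion gives
$$
\Gamma(b,\rho)=-\tfrac32(b-1)^2+3(b-1)(\rho-1)-(\rho-1)^2+O\big((\rho-1)^3\big).
$$
Since $1<b<\rho$, it follows that $b-1\sim(1-1/\sqrt3)(\rho-1)$. Substituting in (2) gives the stated expansions of $t_-^2$ and $u$. ∎
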